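\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Xs}{\mathbf{X}^\star}
\newcommand{\mPi}{\boldsymbol{\Pi}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nf}[1]{\|#1\|_F^2}
\DeclareMathOperator{\rank}{rank}

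\begin{document}

\title{A Short Proof of the Benign Geometry of Low-rank Matrix
Recovery without Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard way to minimize a loss $f$ over matrices of low rank is to
minimize $f(\U\V^\top)$ over two thin factors. Li, Li, Zhu, Tang and
Wakin showed that if $f$ has a low-rank critical point and a restricted
condition number of at most $3/2$, then this factored problem has only
global minima and strict saddles as critical points. Their proof splits
into cases by rank and relies on the landscape theorem for a regularized
problem. The shortest alternative known to us also splits into cases, and
relies on the Eckart--Young theorem. In this note, we give one explicit
direction of negative curvature that works at every non-optimal critical
point, and we verify it by expanding one square. The proof is
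self-contained and covers all condition numbers below $2$. With a few more
lines, the same computation gives the known sharp threshold and the
extension to distributed optimization.
\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} recovery problems ask for the minimizer $\Xs$ of a
loss $f(\X)$ among $n\times m$ matrices of rank at most $r$. Writing
$\X=\U\V^\top$ removes the constraint, at the price of a non-convex
objective $g(\U,\V)=f(\U\V^\top)$. Li, Li, Zhu, Tang and Wakin
\cite[Theorem III.1]{li2020} proved that this objective has a benign
landscape. Suppose that $\nabla f(\Xs)=\zero$, and that the curvature of
$f$ on low-rank matrices lies between $\alpha$ and $\beta\le3\alpha/2$.
Then the Hessian of $g$ has a negative eigenvalue at each critical point
with $\U\V^\top\ne\Xs$. Our purpose is to give a simpler proof of this
theorem.

\subsection{What Do The Existing Proofs Require?}

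The proof in \cite{li2020} has two cases. A critical point with
$\rank(\X)<r$ is handled with a null vector of one factor. A critical
point with $\rank(\X)=r$ is moved to a balanced one, with
$\U^\top\U=\V^\top\V$. The direction of negative curvature is then taken
from the analysis of the regularized problem in \cite{zhu2018}, which
contains most of the work.

The simplest complete argument that we know is due to Ha, Liu and Barber
\cite{ha2020}, and holds for $\beta<2\alpha$. At a critical point with
positive semidefinite Hessian, it proceeds in four steps.
\begin{enumerate}
\item If $\rank(\X)=r$, a direction built from singular vectors of $\X$
and $\nabla f(\X)$ gives $\|\nabla f(\X)\|\le\beta\sigma_r(\X)$.
\item If $\rank(\X)<r$, a second family of directions gives
$\nabla f(\X)=\zero$.
\item By the Eckart--Young description of best low-rank approximations,
$\X$ is a fixed point of projected gradient descent.
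\item Restricted strong convexity shows that this fixed point is $\Xs$.
\end{enumerate}

Later work improved the constant \cite{zhang2021,ryzhang}. McRae and Zhang
\cite{mcraezhang} established the sharp condition
$\beta/\alpha<1+2\sqrt{r/r^\star}$ for the present problem, where
$r^\star=\rank(\Xs)$. T.~Zhang \cite{tzhang} gives another proof of this
threshold, which again uses Eckart--Young and treats deficient rank
separately. McRae \cite{mcrae} weakens the smoothness assumption for least
squares by reducing to balanced factors, and uses \cite{ha2020} at
rank-deficient points. For the special case of matrix factorization, Josz
and Ouyang \cite{josz} give an elementary proof.

\subsection{Can One Direction Handle Every Critical Point?}

We replace steps 1)--3) by a single computation. Instead of balancing the
factors, we normalize $\U$ and let $\V$ carry all of the scale. The
rank-one case shows why this helps.

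\begin{Example}[The rank-one case]
Let $\X=uv^\top$ and $\Xs=ab^\top$ with unit vectors $u,a$, and let
$c=u^\top a$. Moving $(u,v)$ in the direction $(a,\,b-2cv)$ changes $\X$
at first order by $av^\top+u(b-2cv)^\top$. The squared norm of this
matrix is
\[
\|v\|_2^2+\|b\|_2^2-2c\,v^\top b=\nf{\X-\Xs}.
\]
The second-order change is $\Xs-2c\,av^\top$. At a critical point we have
$\nabla f(\X)v=0$, so this change has the same inner product with
$\nabla f(\X)$ as $\Xs-\X$ does. The two changes contribute at most
$\beta\nf{\X-\Xs}$ and $-2\alpha\nf{\X-\Xs}$ to the curvature of $g$.
\end{Example}

In general, the scalar $c$ becomes a symmetric $r\times r$ matrix and the
algebra stays the same. The proof has no cases, makes no comparison
between singular values of $\X$ and $\nabla f(\X)$, and uses no theorem
on low-rank approximation. Its only tools from linear algebra are a
Cholesky factorization and a polar decomposition, both of size
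$r\times r$.

Two ingredients are borrowed. Moving a critical point to another
factorization of the same matrix is the device of \cite{li2020}. Rotating
a factor of $\Xs$ to make a cross product symmetric is the Procrustes
alignment of \cite{bhojanapalli,ge2017}, which Ahn and Suarez \cite{ahn}
apply to orthonormal bases in matrix factorization. To our knowledge, the
rank-independent normalization \eqref{eq:normal}, the direction
\eqref{eq:direction} and the estimate \eqref{eq:square} are new. The
landscape statements themselves are known.

Section~\ref{sec:prob} fixes the setting. Section~\ref{sec:cen} contains
the whole proof of the theorem. Sections~\ref{sec:sharp}
and~\ref{sec:dis} derive two extensions, and Section~\ref{sec:conc}
concludes.

\section{Problem Formulation}
\label{sec:prob}

We write $\ip{\cdot}{\cdot}$ for the trace inner product, $\|\cdot\|_F$
for the Frobenius norm and $\|\cdot\|$ for the spectral norm. Let
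$f:\R^{n\times m}\to\R$ be twice differentiable. The \emph{centralized}
problem is to minimize
\[
g(\U,\V)\doteq f(\U\V^\top),\qquad
\U\in\R^{n\times r},\ \V\in\R^{m\times r}.
\]
Put $\X=\U\V^\top$ and $\G=\nabla f(\X)$. By the chain rule, $(\U,\V)$ is
a critical point exactly when $\G\V=\zero$ and $\G^\top\U=\zero$. Along a
direction $\D=(\D_\U,\D_\V)$, the Hessian is
\begin{equation}
\nabla^2g(\U,\V)[\D,\D]
=2\ip{\G}{\D_\U\D_\V^\top}+\nabla^2f(\X)[\mPi,\mPi],
\label{eq:hess}
\end{equation}
where $\mPi\doteq\D_\U\V^\top+\U\D_\V^\top$ has rank at most $2r$. A
\emph{strict saddle} is a critical point at which \eqref{eq:hess} is
negative for some $\D$.

In the \emph{distributed} problem, the loss separates over blocks of
columns, $f([\X_1\cdots\X_J])=\sum_jf_j(\X_j)$, and node $j$ keeps its own
copy $\U^j$ of the left factor. The objective is
\begin{equation}
g_d\doteq\sum_{j=1}^Jf_j(\U^j\V_j^\top)
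+\sum_{(i,j)\in\mathcal G}w_{i,j}\nf{\U^j-\U^i},
\label{eq:dis}
\end{equation}
where $\mathcal G$ is a connected graph on the $J$ nodes and all weights
$w_{i,j}$ are positive.

\section{Main Results}

\subsection{Landscape of The Centralized Problem}
\label{sec:cen}

The assumption on $f$ is the one made in \cite{li2020}.

\begin{Definition}[\cite{zhu2018,li2020}]
We call $f$ $(2r,4r)$-restricted strongly convex and smooth, with
constants $0<\alpha\le\beta$, if
\begin{equation}
\alpha\nf{\Z}\le\nabla^2f(\X)[\Z,\Z]\le\beta\nf{\Z}
\label{eq:rsc}
\end{equation}
whenever $\rank(\X)\le2r$ and $\rank(\Z)\le4r$.
\end{Definition}

The theorem of \cite{li2020} is the case $\beta/\alpha\le3/2$ of the
following statement.

\begin{Theorem}
\label{thm:main}
Let $f$ satisfy \eqref{eq:rsc} with $\beta<2\alpha$, and let
$\nabla f(\Xs)=\zero$ with $\rank(\Xs)\le r$. A critical point $(\U,\V)$
of $g$ is a global minimum if $\U\V^\top=\Xs$, and a strict saddle
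otherwise.
\end{Theorem}

\begin{proof}
For any $(\U,\V)$, put $\X=\U\V^\top$, $\G=\nabla f(\X)$ and
$\E=\X-\Xs$. All linear combinations of $\X$ and $\Xs$ have rank at most
$2r$. Thus $\varphi(s)=f(\Xs+s\E)$ satisfies $\varphi'(0)=0$ and
$\varphi''\ge\alpha\nf{\E}$, which gives
\begin{equation}
f(\X)\ge f(\Xs),\qquad \ip{\G}{\E}\ge\alpha\nf{\E}.
\label{eq:mono}
\end{equation}
This proves the first claim. Now let $(\U,\V)$ be critical with
$\E\ne\zero$, and let $\varepsilon>0$.

\smallskip\noindent\textbf{Choosing the factors.}
For invertible $\T$, the linear change of variables
$(\U,\V)\mapsto(\U\T^{-1},\V\T^\top)$ preserves $\X$ and $g$, and hence
critical points and strict saddles. Choose $\T$ with
$\T^\top\T=\U^\top\U+\delta\I$, where $\delta>0$. Then
$\|\U\T^{-1}\|\le1$ and $\nf{\V\T^\top}=\nf{\X}+\delta\nf{\V}$. Taking
$\delta$ small, we may therefore assume that
\begin{equation}
\|\U\|\le1,\qquad\nf{\V}\le\nf{\X}+\varepsilon.
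\label{eq:normal}
\end{equation}
Let $\A\in\R^{n\times r}$ be an orthonormal basis of the column space of
$\Xs$, padded with zero columns, and let $\B=(\Xs)^\top\A$. Then
\[
\Xs=\A\B^\top,\qquad\|\A\|\le1,\qquad\|\B\|_F=\|\Xs\|_F.
\]
These properties persist when $\A$ and $\B$ are multiplied on the right
by the same orthogonal matrix. By the polar decomposition, we may thus
assume that $\M\doteq\U^\top\A$ is symmetric.

\smallskip\noindent\textbf{Computing the curvature.}
Take
\begin{equation}
\D_\U=\A,\qquad\D_\V=\B-2\V\M.
\label{eq:direction}
\end{equation}
Since $\G\V=\zero$, we have $\ip{\G}{\X}=0$ and
\[
\ip{\G}{\D_\U\D_\V^\top}=\ip{\G}{\Xs}=-\ip{\G}{\E}.
\]
Using $\A^\top\U=\M$ and $\ip{\V\M}{\B}=\ip{\X}{\Xs}$, we also have
\begin{align}
\nf{\mPi}
&=\nf{\A\V^\top}+2\ip{\V\M}{\D_\V}+\nf{\U\D_\V^\top}\nonumber\\
&\le\nf{\V}+\ip{2\V\M+\D_\V}{\D_\V}\nonumber\\
&=\nf{\V}+\nf{\B}-2\ip{\V\M}{\B}\nonumber\\
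&\le\nf{\E}+\varepsilon.
\label{eq:square}
\end{align}
Substituting into \eqref{eq:hess} and applying the upper bound in
\eqref{eq:rsc},
\begin{equation}
\nabla^2g(\U,\V)[\D,\D]\le-2\ip{\G}{\E}+\beta\nf{\E}+\beta\varepsilon.
\label{eq:curv}
\end{equation}
By \eqref{eq:mono}, this is at most
$(\beta-2\alpha)\nf{\E}+\beta\varepsilon$, which is negative when
$\varepsilon$ is small.
\end{proof}

The proof uses \eqref{eq:rsc} only in directions of rank at most $2r$. It
places no condition on the ranks of $\U$ and $\V$, and it allows
$\rank(\Xs)<r$.

\subsection{Landscape up to The Sharp Threshold}
\label{sec:sharp}

The derivation of \eqref{eq:curv} uses nothing about $\Xs$ except that
its rank is at most $r$. We may therefore replace $\Xs$ by any such
matrix and let $\varepsilon\to0$. It follows that, whatever the ratio
$\beta/\alpha$, a critical point that is not a strict saddle satisfies
\begin{equation}
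2\ip{\G}{\X-\Y}\le\beta\nf{\X-\Y}\quad\text{if }\rank(\Y)\le r.
\label{eq:anyY}
\end{equation}
This is the fixed-point property of \cite{ha2020}, written as an
inequality. Theorem~\ref{thm:main} corresponds to $\Y=\Xs$. A better
choice of $\Y$ recovers the threshold of \cite{mcraezhang}, which is
optimal by \cite[Example 2]{mcraezhang}. As in \cite{liubarber,tzhang},
the gain from $r>r^\star$ comes from counting singular values. We also use
a weighted form of the polarization argument familiar from compressed
sensing \cite{candes}.

\begin{Corollary}
\label{cor:sharp}
Let $r^\star=\rank(\Xs)\ge1$. Theorem~\ref{thm:main} remains true with
$\beta<2\alpha$ replaced by $\beta/\alpha<1+2\sqrt{r/r^\star}$. In
particular, $\beta<3\alpha$ suffices.
\end{Corollary}

\begin{proof}
Inequalities \eqref{eq:mono} do not depend on $\beta$. Suppose that a
critical point with $\E\ne\zero$ is not a strict saddle. Let $\Q$ be the
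orthogonal projector onto the column space of $\V$, so that $\X\Q=\X$ and
$\G\Q=\zero$. Split $\E$ into the orthogonal parts
\[
\E_1=\E\Q=\X-\Xs\Q,\qquad\E_2=-\Xs(\I-\Q).
\]
Then $\ip{\G}{\E_1}=0$. Set $h=\ip{\G}{\E_2}$, $\rho=\sqrt{r^\star/r}$,
$t=1/(1+\rho)$ and $N=\nf{\E_1}+t^2\nf{\E_2}>0$.

Let $\Z$ be the sum of the $r-r^\star$ leading terms in a singular value
decomposition of $\E_1$. Then $\Z\Q=\Z$, and $\rank(\E_1)\le r$ gives
$\nf{\E_1-\Z}\le\rho^2\nf{\E_1}$. The matrix
\[
\Y=\Xs\bigl(\Q+\rho t(\I-\Q)\bigr)+\Z
\]
has rank at most $r$, and $\X-\Y=(\E_1-\Z)+\rho t\E_2$ is an orthogonal
sum. Thus \eqref{eq:anyY} gives $2\rho th\le\beta\rho^2N$, that is,
\begin{equation}
4th\le2\rho\beta N.
\label{eq:upper}
\end{equation}

Next, apply the mean value theorem to
$s\mapsto\ip{\nabla f(\Xs+s\E)}{\E_1+t^2\E_2}$ on $[0,1]$. It gives
$t^2h=H[\E_1+\E_2,\E_1+t^2\E_2]$, where $H$ is the Hessian of $f$ at a
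point of the segment from $\Xs$ to $\X$. With $\E_\pm=\E_1\pm t\E_2$,
bilinearity and symmetry of $H$ yield
\[
4t^3h=(1+t)^2H[\E_+,\E_+]-(1-t)^2H[\E_-,\E_-].
\]
Both matrices $\E_\pm=\E(\Q\pm t(\I-\Q))$ have rank at most $2r$ and
squared norm $N$. Applying \eqref{eq:rsc} and dividing by $t^2$, we get
\[
4th\ge\bigl((2+\rho)^2\alpha-\rho^2\beta\bigr)N.
\]
Together with \eqref{eq:upper}, this gives
$(2+\rho)^2\alpha\le\rho(2+\rho)\beta$. Hence $\beta/\alpha\ge1+2/\rho$,
a contradiction.
\end{proof}

\subsection{Landscape of The Distributed Problem}
\label{sec:dis}

For completeness, we also derive \cite[Corollary III.1]{li2020}. The
reduction to the centralized problem is that of \cite{zhu2019}, phrased
here as a scaling argument.

\begin{Corollary}
Under the hypotheses of Theorem~\ref{thm:main} or
Corollary~\ref{cor:sharp}, each critical point of \eqref{eq:dis} has
$\U^1=\cdots=\U^J$ and is a global minimum or a strict saddle of $g_d$.
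\end{Corollary}

\begin{proof}
Replacing every $(\U^j,\V_j)$ by $(s\U^j,\V_j/s)$ fixes the first sum in
\eqref{eq:dis} and multiplies the second by $s^2$. At a critical point the
derivative at $s=1$ vanishes, so the second sum is zero. As $\mathcal G$
is connected, all $\U^j$ equal one matrix $\U$.

On the subspace where the copies agree, $g_d$ equals $g(\U,\V)$ with
$\V=[\V_1^\top\cdots\V_J^\top]^\top$. Hence $(\U,\V)$ is critical for
$g$. If $\U\V^\top\ne\Xs$, then $g_d$ has a direction of negative
curvature within this subspace.

If $\U\V^\top=\Xs$, then $g_d=f(\Xs)$ at our point. To see that this value
is minimal, replace the $j$th block $\Xs_j$ of $\Xs$ by any $\Z_j$ of rank
at most $r$. The columns of the old and new matrices lie in a common space
of dimension at most $2r$, so the argument for \eqref{eq:mono} gives
$f_j(\Z_j)\ge f_j(\Xs_j)$. Summing over $j$ shows that $g_d\ge f(\Xs)$
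everywhere.
\end{proof}

\section{Conclusion}
\label{sec:conc}

Once the left factors of $\X$ and $\Xs$ are normalized and aligned, the
direction $(\A,\B-2\V\M)$ has negative curvature at every non-optimal
critical point when $\beta<2\alpha$. This proves the theorem of
\cite{li2020} in full, without a regularized problem, a distinction
between ranks, or the Eckart--Young theorem. Aiming the same construction
at a different low-rank matrix gives the sharp threshold.

\end{document}
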